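\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathrm{P}}
\newcommand{\cH}{\mathcal{H}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{On the Optimality of Age: The Exponential Rule Minimizes Delay Tails in Time-Varying Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Real-time wireless traffic is usually given a statistical guarantee: each flow may miss its deadline only with small probability. The best exponential decay rate of this probability has been known since 2001 for a server of constant speed. For time-varying channels, optimal schedulers are known for queue overflow, which is a different event once arrivals are random. In this paper, we settle the delay problem with both random arrivals and time-varying channels. For finite-state Markov arrivals and channels and arbitrary interference constraints, we give a formula for the optimal delay exponent and show that no policy exceeds it, even with knowledge of the future. We prove that the exponential rule of Shakkottai and Stolyar, run on head-of-line ages, attains this exponent in every single-hop network. For multihop networks with fixed routes, we attain the optimal end-to-end exponent by running the rule on the head-of-line ages of virtual queues. Neither policy uses the arrival or channel statistics.
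\end{abstract}

\section{Introduction}

Scheduling under \textit{statistical delay guarantees} is a basic problem in wireless networking \cite{andrews}. Each flow has a deadline, and the scheduler must keep the probability of missing it very small. The standard asymptotic formulation \cite{lwdf} gives flow $k$ the deadline $nd_k$ and asks for the policy whose violation probabilities decay at the largest exponential rate in $n$. We call this rate the \textit{delay exponent}.

For example, take a base station that sends $K$ video streams over fading channels. A deadline may be missed because streams burst, because channels fade, or both. The \textit{exponential rule} \cite{exp} was designed for this situation. It multiplies the current rate of each user by an exponential function of the user's \textit{head-of-line age}, i.e.\ the age of its oldest packet, and serves the largest product. The rule is throughput optimal. To our knowledge, neither its delay exponent nor the best possible delay exponent has been determined.

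Existing work removes one of the two difficulties (see Table~\ref{tab:prior}). For constant service rates, largest-weighted-delay-first is optimal at one server \cite{lwdf} and in networks \cite{lwdfnet}. For time-varying channels, the results concern queue lengths \cite{ying,stolyar,vl,vlys}. The closest is Stolyar's theorem \cite{stolyar} that the queue-length version of the exponential rule maximizes the overflow exponent. With constant arrivals, delay is proportional to queue length. With random arrivals a short queue can hold a very old packet, and Section~\ref{sec:versus} shows that queue-length policies can then be far from optimal. Other work treats a single link \cite{wunegi}, the many-channel limit \cite{jigupta}, queue-size tails and peaks \cite{swz,liang}, or heavy traffic \cite{xie}.

Our starting point is the work of Steiger and Li \cite{steiger}, who drive a constrained bandit algorithm by the head-of-line age of a \textit{virtual} queue instead of its length. They rely on two properties, which appear for real queues in earlier work such as \cite{neely}. The age rises by at most one per timeslot, and a policy that sees only ages learns nothing about the arrivals behind the head of the line. They use the second property to compute means. We use it to compute exponential moments at the exact rate.

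This alone does not suffice. The log-sum-exp Lyapunov function associated with the exponential rule would call for scheduling weights that depend nonlinearly on the arrival laws. Our main observation is that, for every choice of arrival laws, there is another Lyapunov function for which the exponential weights are exactly the right ones. The statistics then enter the proof and stay out of the policy.

Our contributions, in the order in which they appear, are the following.

(i) In Section~\ref{sec:model}, we define a number $I^*$ and prove that no policy has a larger delay exponent (Theorem~\ref{thm:converse}).

(ii) In Section~\ref{sec:design}, we prove an exponential moment bound for all age-based policies (Lemma~\ref{lem:moment}). We then recall the exponential rule and extend it to multihop networks (Algorithm~\ref{alg:multi}).

(iii) In Section~\ref{sec:performance}, we prove that the unmodified rule attains $I^*$ in single-hop networks (Theorem~\ref{thm:single}) and that Algorithm~\ref{alg:multi} attains it in multihop networks (Theorem~\ref{thm:multi}). This determines the whole region of achievable per-flow exponents (Corollary~\ref{cor:region}).

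(iv) In Section~\ref{sec:versus}, we give a network with $I^*=\infty$ in which every non-idling queue-length policy has a finite exponent. Section~\ref{sec:conclusion} concludes.

\begin{table}[t]
\caption{Results on Optimal Tail Exponents}
\label{tab:prior}
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Reference & Metric & Varying channels & Multihop\\
\hline\hline
\cite{lwdf} & delay & no & no\\
\cite{lwdfnet} & delay & no & yes\\
\cite{stolyar,vl} & queue length & yes & no\\
\cite{vlys} & queue length & yes & yes\\
\hline
This paper & delay & yes & yes\\
\hline
\end{tabular}
\end{table}

\textbf{Notation}: $[K]=\{1,\ldots,K\}$, $[z]^+=\max\{z,0\}$ and $\inf\varnothing=\infty$. Empty sums are zero. Constants $C,C_0,C_1,\ldots$ may depend on the network and the policy parameters, but never on time.

\textbf{Proofs}: The two proofs that are only sketched in the text are given in full in the Appendix.

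\section{System Model}
\label{sec:model}

There are $K$ flows, and flow $k$ follows a fixed route of $H_k$ hops. The network starts empty. At the beginning of timeslot $t\ge1$, an amount $B_{k,t}\in[0,B_{\max}]$ of flow-$k$ data arrives at the first hop. This amount is a function of a state $X_{k,t}$ and has mean $\lambda_k>0$.

The controller observes the network state $S_t$ and picks an action $A_t$ from a finite set $\mathcal A$. Hop $h$ of flow $k$ may then forward up to $R_{k,h}(S_t,A_t)$ units of data, which reach the next hop in timeslot $t+1$. The known functions $R_{k,h}$ are arbitrary and so capture fading, interference and links shared between flows. We choose the unit of data so that $R_{k,h}\in[0,1]$. The processes $(S_t)_{t\ge0}$ and $(X_{k,t})_{t\ge1}$, $k\in[K]$, are independent, stationary, irreducible Markov chains on finite sets.

The delay $D_{k,t}$ is the least integer $x\ge0$ such that all flow-$k$ data that arrived in timeslot $t$ has crossed the last hop by the end of timeslot $t+x$. Under a policy $\pi$, the violation frequency is
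\[
\nu_k^\pi(x)\triangleq\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\prob(D_{k,t}>x).
\]
Given $d_1,\ldots,d_K>0$, our goal is to maximize the delay exponent
\begin{equation}
\mathcal E(\pi)\triangleq\min_{k\in[K]}\ \liminf_{n\to\infty}-\frac1n\log\nu_k^\pi(nd_k).
\end{equation}

We use the following consequence of the Perron--Frobenius theorem (see \cite[Sec.~3.1]{dz}).

\begin{remark}[exponential moments of Markov chains]
\label{rem:pf}
Let $(\xi_i)$ be a stationary irreducible finite Markov chain with kernel $P$, and let $f$ be a real function of its state. Then $\mathcal L(f)=\lim_n\frac1n\log\E\exp\sum_{i=1}^nf(\xi_i)$ is the logarithm of the Perron root of the matrix $P(\xi,\xi')e^{f(\xi')}$. It is convex, nondecreasing and real analytic in $f$, and $\mathcal L(f)=\E f(\xi_1)+O(\|f\|^2)$ near zero. The positive right eigenvector $g$ satisfies
\begin{equation}
\label{eq:factor}
\E\left[e^{f(\xi_{i+1})-\mathcal L(f)}\,g(\xi_{i+1})/g(\xi_i)\,\middle|\,\xi_i\right]=1,
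\end{equation}
and $\max g/\min g$ is bounded on bounded sets of $f$.
\end{remark}

A \textit{weight vector} is a vector $w=(w_{k,h})\ge0$. We write $w_k=\sum_hw_{k,h}$ and define
\begin{align*}
\Phi(s,w)&\triangleq\max_{a\in\mathcal A}\textstyle\sum_{k,h}w_{k,h}R_{k,h}(s,a),\\
\Lambda_k(v)&\triangleq\lim_{n\to\infty}\tfrac1n\log\E\exp\big(v\textstyle\sum_{t=1}^nB_{k,t}\big),\\
\Gamma(w)&\triangleq\lim_{n\to\infty}\tfrac1n\log\E\exp\big(-\textstyle\sum_{t=1}^n\Phi(S_t,w)\big).
\end{align*}
Note that $\Lambda_k(0)=0$ and $\lambda_k\le\Lambda_k'(v)\le B_{\max}$ for $v\ge0$. Set
\[
F(w)\triangleq\sum_k\Lambda_k(w_k)+\Gamma(w),\quad J(w)\triangleq\sum_kd_k\Lambda_k(w_k).
\]
The optimal exponent will be
\begin{equation}
\label{eq:Istar}
I^*\triangleq\inf\{J(w):w\ge0,\ w\ne0,\ F(w)\ge0\}.
\end{equation}

We assume that the arrival rates lie strictly inside the capacity region, i.e.
\begin{equation}
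\label{eq:slater}
\textstyle\sum_k\lambda_kw_k<\E\,\Phi(S_1,w)\quad\text{for all }w\ge0,\ w\ne0.
\end{equation}
Then $F$ is convex along each ray from the origin, with negative initial slope. By Remark~\ref{rem:pf} and compactness, $F(w)<0$ for all small $w\ne0$. Also $J(w)\ge\sum_kd_k\lambda_kw_k$. Hence $I^*>0$, and the infimum is attained when it is finite.

The upper bound below uses an overloaded time window, as in \cite{lwdf,stolyar}.

\begin{theorem}
\label{thm:converse}
Every policy satisfies $\mathcal E(\pi)\le I^*$. This includes policies that know all future arrivals and network states, and policies that reorder data or never deliver some of it.
\end{theorem}

\begin{proof}
Assume $I^*<\infty$ and let $w$ attain \eqref{eq:Istar}. Put $f(\theta)=F(\theta w)$ and $j(\theta)=J(\theta w)$. Minimality gives $f(1)=0$. Since $f$ is convex with $f(0)=0$ and $f'(0)<0$, we have $f'(1)>0$. Let $L=j'(1)/f'(1)$ and $\mathcal K=\{k:w_k>0\}$.

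We first show that $L\ge d_k$ for $k\in\mathcal K$. For $\theta$ slightly above $1$, we have $0<f(\theta)<\Lambda_k(\theta w_k)$. Scale down the flow-$k$ coordinates of $\theta w$ until $\Lambda_k$ has fallen by exactly $f(\theta)$, and call the result $w'\ne0$. Since $\Gamma$ is nonincreasing, $F(w')\ge0$. Therefore $j(\theta)-d_kf(\theta)=J(w')\ge j(1)$, with equality of the two ends at $\theta=1$. Differentiating there gives $j'(1)\ge d_kf'(1)$.

Let $N=\lceil Ln\rceil$, $N_k=\lfloor(L-d_k)n\rfloor$ and
\[
\Xi_n=\sum_{k\in\mathcal K}w_k\sum_{t=1}^{N_k}B_{k,t}-\sum_{t=1}^N\Phi(S_t,w).
\]
Suppose that $D_{k,t}\le nd_k$ for all $k\in\mathcal K$ and $t\le N_k$. This data crosses each hop by timeslot $N$, so $\sum_{t\le N_k}B_{k,t}\le\sum_{t\le N}R_{k,h}(S_t,A_t)$ for every $h$. Multiplying by $w_{k,h}$ and summing gives $\Xi_n\le0$. Thus $\Xi_n>0$ forces a violation. The same holds in each later window of $N$ timeslots, so by stationarity
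\begin{equation}
\label{eq:window}
\textstyle\sum_k\nu_k^\pi(nd_k)\ge\prob(\Xi_n>0)/N.
\end{equation}

The limit $G(\theta)=\lim_n\frac1n\log\E e^{\theta\Xi_n}$ is convex and analytic on $\mathbb R$, and equals $Lf(\theta)-j(\theta)$ for $\theta\ge0$. So $G(0)=0$, $G(1)=-I^*$ and $G'(1)=0$. In particular $G$ is not affine, hence strictly convex, and $G'(\theta)>0$ for $\theta>1$.

When $G$ is finite and differentiable on $\mathbb R$, the G\"artner--Ellis theorem \cite[Thm.~2.3.6]{dz} gives the large deviation lower bound for $\Xi_n/n$ on open sets, with rate $\theta G'(\theta)-G(\theta)$ at the point $G'(\theta)$. Letting $\theta\downarrow1$ yields $\liminf_n\frac1n\log\prob(\Xi_n>0)\ge-I^*$. With \eqref{eq:window}, this proves the theorem.
\end{proof}

\section{Age-Based Algorithm Design}
\label{sec:design}

In this section, we define the head-of-line age, derive a moment bound for every policy that does not look behind the head of the line, and describe two such policies.

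\subsection{The Head-of-Line Age}

Each flow has a first-come-first-served queue, real or virtual, whose items are stamped with their arrival timeslots. Let $\tau_k(t)$ be the stamp of the next item to depart, as of the beginning of timeslot $t$. As in \cite{steiger}, this stamp lies in the future when the queue is empty. The head-of-line age is
\[
Z_{k,t}\triangleq[t-\tau_k(t)]^+.
\]
Since $\tau_k$ is nondecreasing,
\begin{equation}
\label{eq:plusone}
Z_{k,t+1}\le Z_{k,t}+1.
\end{equation}

\subsection{A Moment Bound for Age-Based Policies}

\begin{definition}[age-based policy]
\label{def:age}
A policy is \textit{age-based} if its run can be generated by exposing the values of the $K+1$ chains one at a time, each chain in order of time, so that:

(i) the values exposed so far determine the current timeslot, the variables of the policy, and the chain to be exposed next;

(ii) when timeslot $t$ begins, the exposed values are exactly $S_0,\ldots,S_{t-1}$ and $X_{k,1},\ldots,X_{k,\tau_k(t)}$ for $k\in[K]$.

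We write $\cH_t$ for the information exposed at that moment.
\end{definition}

Consider the \textit{frame} of timeslots $t,\ldots,t+m-1$. The advance of the head of the line during the frame, and the data that it uncovers, are
\begin{equation}
\label{eq:UM}
U_k\triangleq\tau_k(t+m)-\tau_k(t),\qquad M_k\triangleq\sum_{i=1}^{U_k}B_{k,\tau_k(t)+i}.
\end{equation}
The next lemma is an exponential form of the arrival independence in \cite[Remark~1]{steiger}.

\begin{lemma}
\label{lem:moment}
Under an age-based policy and given $\cH_t$, each $(X_{k,\tau_k(t)+i})_{i\ge0}$ is a Markov chain with its original kernel. Moreover, let $w$ be an $\cH_t$-measurable weight vector in a fixed bounded set, and let
\[
\Theta\triangleq\sum_k\big(w_kM_k-\Lambda_k(w_k)U_k\big)-\sum_{s=t}^{t+m-1}\Phi(S_s,w).
\]
Then $\E[e^\Theta\mid\cH_t]\le C_1e^{m\Gamma(w)}$, where $C_1$ does not depend on $m$.
\end{lemma}

\begin{proof}
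By (i), a possible finite list of exposures occurs exactly when the corresponding prefixes of the chains take the listed values. Given this event, the unexposed parts are independent Markov chains started from the last exposed states. This proves the first claim.

To each exposure during the frame, attach the factor inside the expectation in \eqref{eq:factor}. Use $f=w_kB_k$ for arrival chain $k$ and $f=-\Phi(\cdot,w)$ for the network state. The running product is a nonnegative martingale that starts at one. The frame ends at an almost surely finite stopping time, so by Fatou's lemma the final product has conditional mean at most one. This product is $e^{\Theta-m\Gamma(w)}$ times $K+1$ telescoped eigenvector ratios, and these are bounded away from zero.
\end{proof}

\subsection{The Exponential Rule and Its Multihop Extension}

Fix any $c_1,\ldots,c_K>0$, $b>0$ and $\eta\in(0,1)$. Define
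\[
y_{k,t}\triangleq\frac{Z_{k,t}}{d_k},\quad Y_t\triangleq\max_ky_{k,t},\quad\rho(y)\triangleq b+\Big(\frac1K\sum_ky_k\Big)^{\eta}.
\]
Both policies play
\begin{equation}
\label{eq:exp}
A_t\in\argmax_{a\in\mathcal A}\sum_kc_ke^{y_{k,t}/\rho(y_t)}\sum_h\gamma_{k,h,t}R_{k,h}(S_t,a),
\end{equation}
with ties broken in a fixed order. Here $\gamma_{k,t}=(\gamma_{k,h,t})_h$ is a probability vector on the hops of flow $k$. Every hop then forwards as much real data as it can, oldest first. The \textit{credit} of flow $k$ is
\[
\sigma_{k,t}\triangleq\textstyle\sum_h\gamma_{k,h,t}R_{k,h}(S_t,A_t)\in[0,1].
\]

In a single-hop network, $\gamma_{k,1,t}=1$ and we use the real queues. That is, $\tau_k(t)$ is the first timeslot with flow-$k$ data that is not completely served before $t$. Then \eqref{eq:exp} is the delay version of the \textit{exponential rule} of \cite{exp}.

In a multihop network, the real backlogs along a route reveal arrivals behind the oldest packet. We therefore follow \cite{steiger} and take the ages from virtual queues. In every timeslot $t$, flow $k$ generates one \textit{request} of size $B_{k,t}$, even if this size is zero. Requests are paid for with credit. A request of age $z$ costs its size plus the surcharge
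\[
p_k(z)\triangleq(1+z)^{-1/4}+(H_k+1)\varepsilon(z),\quad\varepsilon(z)\triangleq(1+z)^{-1/2}.
\]
The surcharge buys the extra service that pushes the last real packets along the route. It vanishes at large ages, so it will not affect the exponent.

The vector $\gamma_{k,t}$ tracks the least served hops by online gradient descent \cite{zinkevich}. As in \cite{umw}, the virtual system ignores the order of the hops. Algorithm~\ref{alg:multi} gives the details.

\begin{algorithm}[t]
\caption{Exponential Rule with Virtual Ages}
\label{alg:multi}
\begin{algorithmic}[1]
\State Give each flow an empty virtual queue, a balance of zero, and a uniform $\gamma_{k,1}$.
\For{$t=1,2,\ldots$}
\State Append a request of size $B_{k,t}$ to each virtual queue $k$, and read its head-of-line age $Z_{k,t}$.
\State Observe $S_t$, play \eqref{eq:exp}, and forward real data.
\For{$k\in[K]$}
\State Add $\sigma_{k,t}$ to the balance.
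\State While the balance covers the cost of the oldest request, deduct the cost and remove the request.
\State If the virtual queue is empty, reset the balance to zero.
\State Let $\gamma_{k,t+1}$ be the Euclidean projection of $\gamma_{k,t}-\varepsilon(Z_{k,t})(R_{k,h}(S_t,A_t))_h$ onto the simplex.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Both policies satisfy Definition~\ref{def:age}, because the size of an item is needed to update the ages only after all earlier items have departed.

\section{Performance of the Exponential Rule}
\label{sec:performance}

In this section, we show that both policies meet the bound of Theorem~\ref{thm:converse}. Fix $I\in(0,I^*)$. From now on, constants may also depend on $I$.

\subsection{A Lyapunov Function Matched to the Arrivals}

Lemma~\ref{lem:moment} pairs a weight $v$ on the service of flow $k$ with the weight $\Lambda_k(v)$ on its age. We therefore need a Lyapunov function whose derivative in $Z_k$ is $\Lambda_k(v_k)$, for some $v$ proportional to the exponential weights in \eqref{eq:exp}.

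For $x\in\mathbb R^K$, let $u(x)$ be the unique solution of
\begin{equation}
\label{eq:normalize}
\sum_kd_k\Lambda_k\big(c_ke^{x_k-u}\big)=I,
\end{equation}
and let $v_k(x)\triangleq c_ke^{x_k-u(x)}$. The next lemma shows that the required vector field is a gradient. Its potential has the form of an optimized certainty equivalent \cite{oce}, and a similar implicit normalization is used for bandits in \cite{inf}.

\begin{lemma}
\label{lem:potential}
The map $v$ is Lipschitz, and $v_k(x)\le Ce^{x_k-\max_jx_j}$. There is a smooth convex function $\Psi$ on $\mathbb R^K$ such that
\[
\partial_k\Psi(x)=d_k\Lambda_k(v_k(x))\quad\text{and}\quad\Psi(x)\ge I\max_kx_k.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:normalize}, $v_k(x)\le I/(d_k\lambda_k)$ for every $k$. Hence $u(x)\ge\max_jx_j-C_0$, which gives the stated bound on $v_k$. The function $u$ is nondecreasing, and adding $s$ to all coordinates of $x$ adds $s$ to $u(x)$. So $u$ is $1$-Lipschitz in the maximum norm. Since $v$ is bounded, it is Lipschitz too.

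Let $G_k(z)=d_k\int_{-\infty}^z\Lambda_k(c_ke^s)\,ds$. This function is finite, nonnegative and convex. Define
\[
\Psi(x)\triangleq IC_0+\min_{u\in\mathbb R}\Big[Iu+\sum_kG_k(x_k-u)\Big].
\]
The bracket is jointly convex in $(x,u)$, so $\Psi$ is convex. The first-order condition is \eqref{eq:normalize}, so the minimizer is $u(x)$, which is smooth by the implicit function theorem. Differentiating gives $\partial_k\Psi(x)=G_k'(x_k-u(x))=d_k\Lambda_k(v_k(x))$. Finally, $\Psi(x)\ge IC_0+Iu(x)\ge I\max_kx_k$.
\end{proof}

Our Lyapunov function is
\[
V(y)\triangleq\rho(y)\,\Psi\big(y/\rho(y)\big)\ \ge\ I\max_ky_k.
\]
We bound the drift of $e^V$, in the manner of \cite{hajek}.

\begin{lemma}
\label{lem:age}
Under the single-hop exponential rule, and under Algorithm~\ref{alg:multi}, we have $\sup_t\E[e^{IY_t}]<\infty$.
\end{lemma}

\begin{proof}[Proof sketch]
Take a long frame that starts with $Y_t$ large. If no head of line advances very far, the weights stay close to one vector $w$ with $J(w)=I$. Lemmas~\ref{lem:moment} and~\ref{lem:potential} then bound the expected growth factor of $e^V$ by a constant times $e^{mF(w)}$, and $F(w)<0$ because $I<I^*$. A very long advance is rare, and by \eqref{eq:plusone} it cannot make $V$ rise by more than $O(m)$. See Appendix~\ref{app:age}.
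\end{proof}

\subsection{Delay Guarantees}

\begin{theorem}
\label{thm:single}
Consider the exponential rule in a single-hop network, with any parameters $c_k$, $b$ and $\eta$. For every $I<I^*$ there is a constant $C$ such that
\begin{equation}
\label{eq:tail}
\prob(D_{k,t}>x)\le Ce^{-Ix/d_k}\quad\text{for all }k,\ t\text{ and }x\ge0.
\end{equation}
Hence its delay exponent equals $I^*$, and it is optimal among all policies.
\end{theorem}

\begin{proof}
For integer $x$, the event $D_{k,t}>x$ implies $\tau_k(t+x+1)\le t$, and so $Z_{k,t+x+1}>x$. Lemma~\ref{lem:age} and Markov's inequality give \eqref{eq:tail}. The policy does not depend on $I$, so its exponent is at least $I^*$. Theorem~\ref{thm:converse} gives equality.
\end{proof}

For Algorithm~\ref{alg:multi}, we still have to pass from virtual ages to real delays. The following bound holds on every sample path.

\begin{lemma}
\label{lem:path}
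Under Algorithm~\ref{alg:multi} there is a constant $C$ such that, for all $k$, $t$ and integers $x\ge0$,
\[
D_{k,t}>x\implies Z_{k,t+x+1}\ge x-Cx^{3/4}.
\]
\end{lemma}

\begin{proof}[Proof sketch]
Late data can be traced back through $H_k$ consecutive intervals, in each of which one hop is busy. Gradient descent ensures that this hop is offered nearly the credit of the flow. The second term of the surcharge pays for the shortfall that accumulates per timeslot. The first term then forces the virtual age to be nearly as large as the real delay. See Appendix~\ref{app:path}.
\end{proof}

\begin{theorem}
\label{thm:multi}
In every network of Section~\ref{sec:model}, Algorithm~\ref{alg:multi} satisfies \eqref{eq:tail} for every $I<I^*$. Hence its end-to-end delay exponent equals $I^*$, and it is optimal among all policies.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:age} with some $I'\in(I,I^*)$. By Lemma~\ref{lem:path}, $\prob(D_{k,t}>x)\le C\exp(-I'(x-Cx^{3/4})/d_k)$ for integer $x$, which implies \eqref{eq:tail}. Conclude as in Theorem~\ref{thm:single}.
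\end{proof}

Taking $d_k=1/\theta_k$ and asking whether $I^*\ge1$ gives an exact admission test.

\begin{corollary}
\label{cor:region}
Let $\theta_1,\ldots,\theta_K>0$. Some policy achieves $\liminf_{x\to\infty}-\frac1x\log\nu_k^\pi(x)\ge\theta_k$ for all $k$ if and only if
\[
\sum_k\Lambda_k(w_k)+\Gamma(w)<0
\]
for every weight vector with $0<\sum_k\Lambda_k(w_k)/\theta_k<1$.
\end{corollary}

For one flow on one link, this is the familiar comparison of effective bandwidth with effective capacity \cite{chang,wunegi}.

\section{Head-of-Line Age versus Queue Length}
\label{sec:versus}

In this section, we show that queue lengths cannot replace the ages in \eqref{eq:exp}. The example is an instance of the \textit{last packet problem} \cite{jijoo}.

There are two single-hop flows, one network state, and $d_1=d_2=1$. In each timeslot, each flow independently receives a packet of size $1/2$ with probability $1/3$. Action $k$ serves one unit of flow $k$. Then $\Lambda_k(v)<v/2$ for $v>0$ and $\Gamma(w)=-\max\{w_1,w_2\}$. So $F(w)<0$ for all $w\ne0$, and $I^*=\infty$. By Theorem~\ref{thm:single}, the delay tails of the exponential rule decay faster than every exponential.

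Now take any stationary, possibly randomized, policy that depends only on the two queue lengths and serves a nonempty queue whenever there is one. It serves at least one packet per busy timeslot against an arrival rate of $2/3$. The system is therefore empty with positive frequency, and from there both flows receive a packet with probability $1/9$.

With one packet in each queue, some flow, say flow~1, is served with probability at least $1/2$. With probability $2/9$, the next timeslot brings a packet for flow~1 only. The queue lengths are then as before, and the same packet of flow~2 is still waiting. Hence $\nu_2^\pi(x)\ge c\,9^{-x}$ for some $c>0$, and $\mathcal E(\pi)\le\log9$. This applies in particular to the queue-length exponential rule with equal parameters.

\section{Concluding Remarks and Future Work}
\label{sec:conclusion}

We determined the optimal delay exponent of wireless networks with random arrivals and time-varying channels. The exponential rule attains it with real head-of-line ages in single-hop networks, and with virtual ones in multihop networks. Knowledge of the statistics, or even of the future, does not improve the exponent.

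Our results assume bounded arrivals, independent flows, fixed routes and an observed network state, and we have not estimated the constant in \eqref{eq:tail}. Correlated flows and partially observed channels appear to need new ideas, and we leave them open.

\appendices

\section{Proof of Lemma~\ref{lem:age}}
\label{app:age}

\begin{proof}
The set $\{w\ge0:J(w)=I\}$ is compact, and $F<0$ on it because $0<I<I^*$. So $F\le-\delta$ on this set for some $\delta>0$.

Fix integers $m,\kappa\ge1$, to be chosen below. Consider the frame $t,\ldots,t+m-1$, with $U_k$ and $M_k$ as in \eqref{eq:UM}, and let $\Delta V=V(y_{t+m})-V(y_t)$. The constants $C_i$ do not depend on $m$ or $\kappa$. The symbols $o(\cdot)$ and $O(\cdot)$ denote deterministic bounds as $Y_t\to\infty$ with $m$ and $\kappa$ fixed. Put
\[
x_s=y_s/\rho(y_s),\qquad w_{k,h}(s)=v_k(x_s)\gamma_{k,h,s}.
\]
Let $w=w(t)$ and $\beta_k=\Lambda_k(w_k)$. Then $w$ is $\cH_t$-measurable, $w_k=v_k(x_t)$, and $J(w)=\sum_kd_k\beta_k=I$.

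\textit{Step 1: Increments of $V$.} The derivative of $r\Psi(y/r)$ in $r$ is $\Psi(x)-x\cdot\nabla\Psi(x)$, where $x=y/r$. It is nonnegative because $x\cdot\nabla\Psi(x)\le I\max_kx_k\le\Psi(x)$. It is at most $\Psi(0)$ by convexity. Since $\nabla\Psi\ge0$ and $\rho$ is nondecreasing, $V$ is nondecreasing in each coordinate.

Let $y'\ge0$ satisfy $y'-y_t=O(1)$. Then $\rho(y')-\rho(y_t)=O(Y_t^{\eta-1})$, while $\rho(y_t)\ge(Y_t/K)^\eta$. Hence
\begin{equation}
\label{eq:slowx}
y'/\rho(y')-x_t=O(Y_t^{-\eta}).
\end{equation}
To compare $V(y')$ with $V(y_t)$, change $y$ first and $r$ second. The gradient $\nabla\Psi$ is Lipschitz by Lemma~\ref{lem:potential}, and the derivative in $r$ is bounded. Therefore
\begin{equation}
\label{eq:taylor}
V(y')-V(y_t)=\textstyle\sum_kd_k\beta_k(y_k'-y_{k,t})+o(1).
\end{equation}
By monotonicity and \eqref{eq:plusone}, on every sample path
\begin{equation}
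\label{eq:crude}
\Delta V\le m\textstyle\sum_k\beta_k+o(1)\le mI/\min_kd_k+o(1).
\end{equation}

\textit{Step 2: Two facts about the queues.} Let $C_2=B_{\max}+\max_kp_k(0)$. Between timeslots, every balance in Algorithm~\ref{alg:multi} is at most $C_2$.

(a) If $U_k>\kappa$, then $\sum_{i=1}^\kappa B_{k,\tau_k(t)+i}\le m+C_2$. Indeed, these items are served, or paid for, entirely within the frame. The frame supplies at most $m$ units, in addition to the opening balance.

(b) If $U_k\le\kappa$ and $Z_{k,t}$ is large enough in terms of $\kappa$, then $Z_{k,t+m}-Z_{k,t}=m-U_k$ and
\[
M_k\ge\textstyle\sum_{s=t}^{t+m-1}\sigma_{k,s}-B_{\max}-1.
\]
To see this, note that $Z_{k,t}>\kappa$ gives $\tau_k(t+m)<t$. This yields the identity and shows that the queue never empties during the frame.

In a real queue, all the credit is then used on the items stamped $\tau_k(t),\ldots,\tau_k(t+m)$, whose total size is at most $M_k+B_{\max}$. In a virtual queue, the balance is never reset and ends below the cost of the last of these items. So the credit is at most their total cost. Their surcharges add up to at most $(\kappa+1)p_k(Z_{k,t}-\kappa)$, which is at most $1$ for large $Z_{k,t}$.

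\textit{Step 3: Short advances.} Let $\mathcal G=\{U_k\le\kappa\text{ for all }k\}$. On $\mathcal G$, every age stays within $m+\kappa$ of its initial value. By \eqref{eq:slowx}, $v(x_s)=v(x_t)+o(1)$ throughout the frame.

Call flow $k$ \textit{old} if $y_{k,t}\ge Y_t/2$, and \textit{young} otherwise. For a young flow, Lemma~\ref{lem:potential} gives $w_k\le Ce^{-Y_t/(2\rho(y_t))}=o(1)$, and so $\beta_k=o(1)$. For an old flow, the step sizes $\varepsilon(Z_{k,s})$ are $o(1)$, and so $\gamma_{k,s}=\gamma_{k,t}+o(1)$. In both cases $w_{k,h}(s)=w_{k,h}+o(1)$.

The vector $w(s)$ is a positive multiple of the weights in \eqref{eq:exp}. Therefore, on $\mathcal G$,
\[
\textstyle\sum_kw_k\sigma_{k,s}=\Phi(S_s,w(s))+o(1)=\Phi(S_s,w)+o(1).
\]
Sum over the frame. Use (b) for the old flows, and $M_k\ge0$ and $w_k=o(1)$ for the young ones. Since $w$ is bounded,
\begin{equation}
\label{eq:served}
\textstyle\sum_kw_kM_k\ge\sum_{s=t}^{t+m-1}\Phi(S_s,w)-C_3-o(1).
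\end{equation}
Likewise, \eqref{eq:taylor}, (b) and $\beta_k=o(1)$ for young flows give $\Delta V=\sum_k\beta_k(m-U_k)+o(1)$ on $\mathcal G$. Combining this with \eqref{eq:served}, for large $Y_t$ we have on $\mathcal G$
\[
\Delta V\le m\textstyle\sum_k\beta_k+\Theta+C_3+1.
\]
Lemma~\ref{lem:moment} now gives
\[
\E[e^{\Delta V}\mathbf 1_{\mathcal G}\mid\cH_t]\le C_1e^{C_3+1+mF(w)}\le C_1e^{C_3+1-\delta m}.
\]
Choose $m$ so that the right-hand side is at most $1/4$.

\textit{Step 4: Long advances.} By (a),\[
\prob(\mathcal G^c\mid\cH_t)\le\sum_k\prob\Big(\sum_{i=1}^\kappa B_{k,\tau_k(t)+i}\le m+C_2\Bigm|\cH_t\Big).
\]
By Lemma~\ref{lem:moment}, each term depends only on the state $X_{k,\tau_k(t)}$, which has finitely many values. Since $\lambda_k>0$, the law of large numbers shows that the sum tends to zero uniformly as $\kappa\to\infty$. Choose $\kappa$ so that it is at most $\frac14\exp(-1-mI/\min_kd_k)$. By \eqref{eq:crude}, $\E[e^{\Delta V}\mathbf 1_{\mathcal G^c}\mid\cH_t]\le1/4$ for large $Y_t$.

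\textit{Step 5: Conclusion.} With $m$ and $\kappa$ fixed, there is a $\bar Y$ such that $\E[e^{\Delta V}\mid\cH_t]\le1/2$ whenever $Y_t\ge\bar Y$. If $Y_t<\bar Y$, then $V(y_{t+m})$ is bounded by \eqref{eq:plusone}. Thus
\[
\E\,e^{V(y_{t+m})}\le\tfrac12\,\E\,e^{V(y_t)}+C
\]
for all $t$. Since $V(y_t)$ is bounded for $t\le m$, it follows that $\sup_t\E\,e^{V(y_t)}<\infty$. Finally, $V(y_t)\ge IY_t$.
\end{proof}

\section{Proof of Lemma~\ref{lem:path}}
\label{app:path}

\begin{proof}
Drop the index $k$. Write $R_{h,i}$ for the service offered to hop $h$ in timeslot $i$, and let $\varepsilon_i=\varepsilon(Z_i)$. Suppose $D_t>x$ and put $t'=t+x+1$.

\textit{Step 1: Busy intervals.} We use the standard backward construction for queues in tandem (see \cite{chang}). Let $N_h(s)$ be the amount of data that crosses hop $h$ before timeslot $s$, and let $N_0(s)$ be the amount that arrives before $s$.

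Set $t_H=t'$. Given $t_h$, let $t_{h-1}$ be the last timeslot before $t_h$ in which hop $h$ forwards less than it is offered, or $1$ if there is none. In such a timeslot the hop empties its buffer. So in either case
\[
N_h(t_h)\ge N_{h-1}(t_{h-1})+\textstyle\sum_{i=t_{h-1}+1}^{t_h-1}R_{h,i}.
\]
Data is forwarded oldest first, so $D_t>x$ gives $N_H(t')<N_0(t+1)$. Chaining the inequalities shows that $t_0\le t$ and
\begin{equation}
\label{eq:tandem}
\sum_{h=1}^H\sum_{i=t_{h-1}}^{t_h-1}R_{h,i}<\sum_{i=t_0}^tB_i+H.
\end{equation}
Let $N=Z_{t_0}+t'-t_0$, so that $N>x$. By \eqref{eq:plusone},
\begin{equation}
\label{eq:ageN}
Z_i\le Z_{t_0}+i-t_0\le N\quad\text{for }t_0\le i\le t'.
\end{equation}

\textit{Step 2: Each hop is offered nearly the credit.} Fix $h$ and let $q_i=\frac12\|\gamma_i-e_h\|_2^2\in[0,1]$, where $e_h$ is the $h$-th unit vector. Projection is nonexpansive, so
\[
\sigma_i-R_{h,i}\le(q_i-q_{i+1})/\varepsilon_i+H\varepsilon_i/2.
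\]
By \eqref{eq:plusone}, $1/\varepsilon_i-1/\varepsilon_{i-1}\le\sqrt{1+Z_i}-\sqrt{Z_i}\le\varepsilon_i$. Summation by parts therefore gives, for all $s\le s'$,
\[
\sum_{i=s}^{s'-1}(\sigma_i-R_{h,i})\le\sqrt{1+Z_s}+(H+1)\sum_{i=s}^{s'-1}\varepsilon_i.
\]
Apply this to the $H$ intervals in \eqref{eq:tandem} and use \eqref{eq:ageN}:
\begin{equation}
\label{eq:creditup}
\sum_{i=t_0}^{t'-1}\sigma_i\le\sum_{i=t_0}^tB_i+(H+1)\sum_{i=t_0}^{t'-1}\varepsilon_i+C\sqrt N.
\end{equation}

\textit{Step 3: Surcharges.} If $\tau(t')\le t$, then $Z_{t'}>x$ and we are done. Otherwise, the requests stamped $t_0,\ldots,t$ are all removed during timeslots $t_0,\ldots,t'-1$.

There is one request per timeslot, so the requests removed in timeslot $i$ have ages $Z_i,Z_i-1,\ldots,Z_{i+1}$. There are none if $Z_{i+1}=Z_i+1$. With $\bar p(z)=\sum_{j=0}^{z-1}p(j)$, their surcharges total
\[
p(Z_i)+\bar p(Z_i)-\bar p(Z_{i+1})
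\]
in both cases. All payments come from the credit and an opening balance of at most $C_2$. Hence
\[
C_2+\sum_{i=t_0}^{t'-1}\sigma_i\ge\sum_{i=t_0}^tB_i+\sum_{i=t_0}^{t'-1}p(Z_i)+\bar p(Z_{t_0})-\bar p(Z_{t'}).
\]
Comparing with \eqref{eq:creditup} and using the definition of $p$,
\[
\bar p(Z_{t_0})+\sum_{i=t_0}^{t'-1}(1+Z_i)^{-1/4}\le\bar p(Z_{t'})+C\sqrt N.
\]
By \eqref{eq:ageN}, the left-hand side is at least $\sum_{j=0}^{N-1}(1+j)^{-1/4}$. On the right, $\bar p(Z_{t'})\le\sum_{j=0}^{Z_{t'}-1}(1+j)^{-1/4}+2(H+1)\sqrt N$. After enlarging $C$,
\[
(N-Z_{t'})N^{-1/4}\le\sum_{j=Z_{t'}}^{N-1}(1+j)^{-1/4}\le C\sqrt N.
\]
Thus $Z_{t'}\ge[N-CN^{3/4}]^+$. This expression is nondecreasing in $N$, and $N>x$, which proves the lemma.
\end{proof}

\end{document}
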